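# Recurrence, Partitions, and Scalability in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed policy gradient protocol of Moallemi and Van Roy, each component learns of the rewards of others through one discounted scalar, which it averages with its neighbors. We ask whether the bias can be made small with discount factors that do not depend on the size of the network. We consider networks of bounded degree with weak local interactions, and averaging schedules that are independent of the controlled system. Bias is measured per component, in the worst case, after rescaling. When every link is used at a comparable rate, independently across epochs, the answer is yes exactly for recurrent families of networks. Planar networks qualify. On a three-dimensional lattice, the mean dynamics can converge to the worst policy.

The remedy is to communicate less. On every network, the least bias attainable by a memoryless schedule equals, up to constant factors, the value of a graph partitioning problem. Some stationary schedule makes the protocol scalable exactly when the family is hyperfinite. On a periodic $d$-dimensional lattice with $n$ components and discount horizon $2\le H\le n$, the least bias is of order $H^{-1/(d+1)}$ among memoryless schedules and $H^{-2/(d+2)}$ among all stationary schedules.

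## 1 Introduction

This paper concerns the scalability of a protocol proposed by Moallemi and Van Roy [15] for optimizing networks of simple devices. The protocol sends one number per message and needs no central processor. On a fixed network, its gradient estimates become exact as two discount factors approach one. However, these factors also set the length of time over which each estimate accumulates noise. If they must approach one as the network grows, then large networks adapt slowly, however local their interactions are.

Our first contribution is to identify the networks on which this does not happen, assuming bounded degree, weak interactions, and exogenous memoryless communication. A component values the reward of another in proportion to the probability that a random walk from the second reaches the first. When all links are used at comparable rates, scalability is therefore decided by recurrence of the walk.

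Our main contribution concerns the design of the communication schedule. Among memoryless schedules, it is optimal up to a constant factor to divide the network into clusters and silence the links between them. Schedules with memory do not enlarge the class of networks on which the protocol scales. They do improve the rate on lattices, where a slowly moving partition attains the optimal order.

## 2 A General Formulation

A network is a connected graph $G$ with $n\ge2$ components and degrees at most $\Delta$. We write $i\sim j$ if $i$ and $j$ share a link. At epoch $k$, component $i$ has a state $x_i(k)$ and draws an action $a_i(k)$ from $\pi^i_{\theta_i}(\cdot\,|x_i(k))$. Both range over finite sets. It receives a reward $r_i(k)=r_i(x_i(k),a_i(k))$. Its next state is drawn from a distribution that depends on the current states and actions. All these draws are conditionally independent across components.

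**Assumption 1.** *Rewards lie in $[-1,1]$. The policies are positive and continuously differentiable, and the scores $\psi_i(k)=\nabla_{\theta_i}\log\pi^i_{\theta_i}(a_i(k)|x_i(k))$ have Euclidean norm at most one.*

Fix $\rho\in(0,1)$. We impose a Dobrushin condition, of the kind used in [16].

**Assumption 2.** *Changing $(x_i,a_i)$ alone changes the distribution of the next state of $j$ by at most $A_{ij}$ in total variation. Here $A_{ij}=0$ unless $i=j$ or $i\sim j$, and every row and column of $A$ sums to at most $\rho$.*

The system then has a unique stationary distribution, under which we take expectations. The objective is $\lambda(\theta)=\frac1n\sum_jE[r_j(0)]$, and component $i$ seeks $g_i=n\nabla_{\theta_i}\lambda(\theta)$.

At each epoch, disjoint pairs of components average their values. Let $Q(k)$ be the corresponding matrix, which is a doubly stochastic orthogonal projection. With $R(k)$ the vector of rewards and $\alpha,\beta\in(0,1)$, the protocol of [15] computes

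$$Y(k)=R(k)+\alpha Q(k)Y(k-1),\qquad z_i(k)=\sum_{t\ge0}\beta^t\psi_i(k-t).\tag{1}$$

It moves $\theta_i$ by a small multiple of $z_i(k)Y_i(k)$. Holding $\theta$ fixed, define

$$m_i=E[z_i(k)Y_i(k)],\qquad \gamma=\alpha\beta,\qquad H=\frac1{1-\gamma}.$$

We call $H$ the *horizon*.

A *schedule* is a stationary ergodic sequence $Q(k)$ that is independent of the system. It may pair any two components, linked or not. It is *memoryless* if the $Q(k)$ are independent, and we then write $P=E[Q(k)]$. A memoryless schedule is *$w$-full* if it uses only links and $P_{ij}\ge w$ on every link. In the *basic schedule*, each component names at most one neighbor, each with probability $1/\Delta$, and components that name each other are paired. This schedule is $w_0$-full with $w_0=1/(2\Delta^2)$.

A positive factor in $m_i$ only changes the step size of component $i$. We therefore define the *bias* by

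$$B=\inf_{\eta_1,\dots,\eta_n\ge0}\ \sup\ \frac1n\sum_i|\eta_im_i-g_i|.\tag{2}$$

The supremum is over all systems on $G$ that satisfy Assumptions 1 and 2, and all $\theta$. A family of networks is *scalable* with a class of schedules if, for every $\delta>0$, there is one pair $(\alpha,\beta)$ for which each network in the family has a schedule in the class with $B\le\delta$. The constants in $\lesssim$ and $\asymp$ depend only on $\Delta$ and $\rho$, and on $w$ where it appears.

The estimator in (1) descends from [3, 14]. Bagnell and Ng [1] showed that learning from a global reward alone can require a number of samples roughly linear in $n$, and that local rewards can avoid this. Localized actor-critic methods ([17, 16]; see also [23]) attain exponentially small bias by collecting information from a neighborhood of growing radius. Consensus methods such as [22] aim instead at the network-wide average. Diffused rewards serve as learning signals in [19, 18], and a bias toward nearby rewards is identified in [5]. We know of no earlier result that determines when a single averaged scalar suffices uniformly in $n$, or how its exchange should be scheduled.

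## 3 A General Characterization of Bias

Define

$$K=\sum_{u\ge0}\gamma^uE[Q(u)\cdots Q(1)],\qquad \kappa_{ij}=K_{ij}/K_{ii},$$

where the empty product is $I$. The rows and columns of $K$ sum to $H$. With $c_{ij}(s)=E[\psi_i(0)r_j(s)]$, we have

$$g_i=\sum_{s\ge0}\sum_jc_{ij}(s),\qquad \frac{m_i}{K_{ii}}=\sum_{s\ge0}\sum_j\beta^s\kappa_{ij}c_{ij}(s).\tag{3}$$

Thus $\kappa_{ij}$ is the weight that $i$ gives to the reward of $j$, relative to its own.

For a memoryless schedule, consider the walk with transition matrix $P$ that is killed with probability $1/H$ before each step. Then $\kappa_{ij}$ is the probability that the walk from $j$ visits $i$, and $1/K_{ii}$ is the probability that the walk from $i$ is never at $i$ again. Let

$$D=\frac1n\sum_i\sum_{j\sim i}(1-\kappa_{ij}).$$

The following result shows that $D$ determines the bias. All proofs, including that of (3), are in the appendix.

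**Theorem 1.** *Every memoryless schedule has $B\asymp D$, and the upper bound holds with $\eta_i=1/K_{ii}$. If the schedule is $w$-full, then*

$$B\asymp\frac1n\sum_i\frac1{K_{ii}}.$$

Let $\mathrm{cap}_r(i)$ be the minimum of $\sum_{\text{links }ab}(f_a-f_b)^2$ over vectors $f$ that equal one at $i$ and vanish at distance greater than $r$ from $i$. Call a family *recurrent* if

$$\lim_{r\to\infty}\ \sup_G\ \frac1n\sum_i\mathrm{cap}_r(i)=0.$$

This is the electrical criterion for recurrence of simple random walk [13], imposed at a typical component.

**Theorem 2.** *Let $0<w\le w_0$. A family is scalable with $w$-full schedules if and only if it is recurrent, and in that case any $w$-full schedules will do. The family of planar networks with degrees at most $\Delta$ is recurrent.*

Note that a small bias yields approximate stationarity. Along any solution of $\dot\theta_i=m_i/K_{ii}$ for a memoryless schedule, the bound $|g_i|\le2/(1-\rho)$ gives $\dot\lambda\ge\frac1n\sum_i|g_i|^2-O(D)$. Hence the average of $\frac1n\sum_i|g_i|^2$ over $[0,t]$ is at most $2/t+O(D)$.

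The next result explains why the discount factors should stay fixed as the network grows.

**Proposition 1.** *For a memoryless schedule, let $V_i(t)$ be the mean squared deviation of $\frac1t\sum_{k=1}^tz_i(k)Y_i(k)/K_{ii}$ from its mean. Then $tV_i(t)$ is bounded by a function of $\alpha,\beta,\rho$ alone. On every network, there is a system for which $\liminf_t tV_i(t)\ge H/8$.*

## 4 Example: A Lattice of Sensors

### 4.1 System Description

Place $n=N^d$ sensors on the periodic lattice $(\mathbb Z/N\mathbb Z)^d$, with $N\ge3$ and $\Delta=2d$, and use the basic schedule. Fourier inversion gives

$$K_{ii}=\frac1n\sum_y\frac1{1/H+\gamma w_0\mu_y},\qquad \mu_y=\sum_{a=1}^d2\Big(1-\cos\frac{2\pi y_a}N\Big),\tag{4}$$

where $y$ ranges over the integer points of $(-N/2,N/2]^d$. Since $\mu_y\asymp|y|^2/N^2$, Theorem 1 shows that, for $2\le H\le n$,

$$B\asymp H^{-1/2}\ \ (d=1),\qquad B\asymp1/\log H\ \ (d=2),\qquad B\asymp1\ \ (d\ge3).$$

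This reverses the behavior of consensus under additive noise, where dimensions one and two are the difficult ones [2].

### 4.2 Control Policies and Objective

The bias can change the sign of the gradient. Let $d=3$, and let each sensor decide whether to assist its eastern neighbor. Sensor $i$ chooses $a_i=1$ with probability $p_i=1/(1+e^{-\theta_i})$, and $a_i=0$ otherwise. The next state of its eastern neighbor is one with probability $\rho a_i$, and zero otherwise. The reward is $r_i=x_i-\rho a_i/2$.

Assistance is worth twice its cost, and $\lambda=\frac{\rho}{2n}\sum_ip_i$. However, with $\kappa$ the common value of $\kappa_{ij}$ on links, (3) gives

$$m_i=\rho\,p_i(1-p_i)K_{ii}\,(\beta\kappa-1/2).$$

We show in the appendix that $\kappa<1/2$ for all large $n$ and all $H\le n$. For any positive gains, the mean dynamics $\dot\theta_i=\eta_im_i$ then drive every $p_i$ to zero, and $\lambda$ decreases to its infimum.

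## 5 Design of the Communication Schedule

In the example, a reward escapes to distant sensors before it reaches the sensor responsible for it. This suggests confining it. For a partition $\Pi$ of the components into clusters, let $\mathrm{cut}(\Pi)$ count the links between clusters, and let $C(i)$ be the cluster of $i$. Define

$$\Phi(H)=\min_\Pi\ \frac1n\Big(\mathrm{cut}(\Pi)+\frac1H\sum_{C\in\Pi}|C|^2\Big).$$

This objective is known in community detection as the constant Potts model [20].

**Theorem 3.** *For every network and all $\alpha,\beta\in(0,1)$, the infimum of $B$ over memoryless schedules is $\asymp\Phi(H)$. This order is attained by running the basic schedule and discarding the exchanges between clusters of an optimal partition.*

Note that unequal rates and long-range exchanges gain at most a constant factor. The connectivity assumed in [15] can be retained: $D$ is continuous in $P$, so the cut links may be used at a sufficiently small positive rate.

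A planar network can be divided into pieces of size at most $M$ by removing $O(n/\sqrt M)$ components [12]. Hence $\Phi(H)\lesssim H^{-1/3}$ for all planar networks. On a family of expanders, in contrast, $\Phi(H)$ is bounded away from zero for $H\le n$.

A family is *hyperfinite* [10] if, for every $\delta>0$, there is an $M$ such that each of its networks has a partition with clusters of size at most $M$ and $\mathrm{cut}(\Pi)\le\delta n$. The next theorem shows that this condition remains necessary if we give the schedule memory, or if we change the eligibility vector.

**Theorem 4.** *For a family of networks with degrees at most $\Delta$, the following are equivalent.*

1. *The family is hyperfinite.*
2. *It is scalable with memoryless schedules.*
3. *It is scalable with arbitrary schedules.*
4. *It is scalable with memoryless schedules when the weights $\beta^t$ in (1) may be replaced by a summable sequence $h(t)\ge0$, common to all components and networks.*

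The protocol of [15] also allows communication to be correlated with events in the system. Hyperfiniteness remains sufficient in that setting, provided that links within clusters are used often enough.

**Theorem 5.** *Let $\Pi$ have connected clusters of size at most $M$, let $\alpha=\beta$, and start the protocol from $Y=0$ and $z=0$. Suppose that only links within clusters are used. The pairs at epoch $k$ may depend on the whole history through epoch $k$. Suppose that, given the history through epoch $k-1$, each such link is used with probability at least $q>0$. Then*

$$\limsup_{k\to\infty}\frac1n\sum_i\Big|\frac{|C(i)|}HE[z_i(k)Y_i(k)]-g_i\Big|\lesssim\frac{\mathrm{cut}(\Pi)}n+\frac{M^{7/2}}{q\sqrt H}.$$

### 5.1 Relation to the Example

On the lattice, fixed boxes of side $\ell$ give a bias of order at most $1/\ell+\ell^d/H$. The first term comes from sensors on a boundary, which ignore some of their neighbors. If the boxes drift slowly, every link takes a brief turn on the boundary. At the right speed, and with the direction occasionally reversed, the first term becomes $1/\ell^2$.

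**Theorem 6.** *On the lattice of Section 4.1, with $2\le H\le n$,*

$$\inf_{\text{memoryless schedules}}B\asymp H^{-1/(d+1)},\qquad \inf_{\text{all schedules}}B\asymp H^{-2/(d+2)}.$$

Thus, on a large planar lattice, a bias of $\delta$ requires a horizon exponential in $1/\delta$ with the basic schedule. The required horizon is of order $\delta^{-3}$ with fixed boxes and $\delta^{-2}$ with moving boxes. The messages and the recursion (1) are the same in all three cases.

## 6 Remarks and Further Issues

Under Assumption 2, a component needs to weigh nearby rewards equally, and it has little use for distant ones. Rapid spreading of rewards works against this need.

Several issues remain. The queueing example of [15] need not satisfy Assumption 2, since packets carry influence over long distances. Our lower bounds concern exogenous pairwise averaging, and do not cover signed eligibility weights or messages that identify their source. The rates in Theorems 1, 3 and 6 are for the geometric weights in (1), and other weights may improve them. Finally, we have taken the schedule to be configured in advance, and moving boxes require a common clock. It would be useful to find an analogue of Theorem 3 for schedules with memory on an arbitrary network.

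## Appendix

### A.1 Preliminaries

**Influence.** Couple two copies of the system by coupling each component's next state maximally, independently across components, and using the same action when the states agree. Let $u_j(k)$ be the probability that $(x_j(k),a_j(k))$ differs between the copies. By Assumption 2, the row vector $u(k)$ satisfies $u(k+1)\le u(k)A$. In particular $u_j(k)\le\rho^k$, which gives geometric convergence to a unique stationary distribution.

Now let the second copy differ only by an independent redraw of $a_i(0)$. Its rewards are uncorrelated with $\psi_i(0)$, because a score has conditional mean zero. Hence

$$|c_{ij}(s)|\le2(A^s)_{ij}.\tag{5}$$

**The mean.** The first identity in (3) is the policy gradient formula [3, 14]. For the second, expand

$$Y(k)=\sum_{u\ge0}\alpha^uQ(k)\cdots Q(k-u+1)R(k-u).$$

The schedule is independent of the system, and scores are uncorrelated with earlier rewards. For general eligibility weights $h$, it follows that

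$$m_i=\sum_{s,j}W_{ij}(s)c_{ij}(s),\qquad W(s)=\sum_{u\ge0}h(s+u)\alpha^uE[Q(u)\cdots Q(1)].$$

When $h(t)=\beta^t$, we have $W(s)=\beta^sK$, which proves (3).

**An upper bound.** Take $\eta_i=1/K_{ii}$. Since $1-\beta^s\le s/H$, (3) and (5) give

$$\frac1n\sum_i|\eta_im_i-g_i|\le\frac2n\sum_{s,i,j}(A^s)_{ij}\Big(\frac sH+|1-\kappa_{ij}|\Big).\tag{6}$$

Suppose that $\xi_{ij}\ge0$, $\xi_{ii}=0$ and $\xi_{ij}\le\xi_{il}+\xi_{lj}$. Expand $A^s$ over paths, and bound $\xi_{ij}$ by its sum over the $s$ steps. The row and column bounds on $A$ give

$$\sum_{i,j}(A^s)_{ij}\xi_{ij}\le s\rho^{s-1}\sum_{i,j}A_{ij}\xi_{ij}\le s\rho^s\sum_i\sum_{j\sim i}\xi_{ij}.\tag{7}$$

**A lower bound.** Write $W=W(1)$, and define

$$\varepsilon_i=\min_{\eta\ge0}\ \max_{j=i\text{ or }j\sim i}|\eta W_{ij}-1|,\qquad\bar\varepsilon=\frac1n\sum_i\varepsilon_i.$$

Given any gains, let $\sigma(i)$ maximize $|\eta_iW_{ij}-1|$ among $j=i$ and $j\sim i$. Use the binary policies of Section 4.2 at $\theta=0$. Let $r_j=x_j\in\{0,1\}$, where $x_j(k+1)=1$ with probability

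$$\frac\rho{\Delta+1}\sum_{i:\sigma(i)=j}a_i(k).$$

Both assumptions hold, and the only nonzero coefficients are $c_{i\sigma(i)}(1)=\rho/(4\Delta+4)$. This proves the first statement below, and the second follows from the definition of $\varepsilon_i$:

$$B\gtrsim\bar\varepsilon,\qquad\text{and}\qquad|W_{ij}-W_{ii}|\le4\varepsilon_iW_{ii}\ \text{ if }j\sim i\text{ and }\varepsilon_i\le\tfrac12.\tag{8}$$

### A.2 Proofs for Sections 3 and 4

**Proof of Theorem 1.** The strong Markov property gives $\kappa_{ij}\ge\kappa_{il}\kappa_{lj}$, so (7) applies to $\xi_{ij}=1-\kappa_{ij}$. Also $\kappa_{ij}\le\gamma$ for $j\ne i$, so $1/H\le D$. Thus (6) gives $B\lesssim D$. Conversely, (8) gives $1-\kappa_{ij}\le4\varepsilon_i$ on every link, the case $\varepsilon_i>1/2$ being trivial. Hence $D\lesssim B$.

The matrix $K=(I-\gamma P)^{-1}$ is symmetric. The diagonal of $(I-\gamma P)K=I$ therefore reads

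$$\frac1{K_{ii}}=1-\gamma\sum_jP_{ij}\kappa_{ij}\ \ge\ \sum_jP_{ij}(1-\kappa_{ij}).\tag{9}$$

For a $w$-full schedule, this gives $D\le\frac1{wn}\sum_i1/K_{ii}$.

For any memoryless schedule, one way to return to $i$ is to visit some $j\ne i$ and come back. Thus $1-1/K_{ii}\ge\kappa_{ji}\kappa_{ij}$, and so $1/K_{ii}\le(1-\kappa_{ij})+(1-\kappa_{ji})$. Choosing one neighbor $j$ for each $i$, we obtain

$$\frac1n\sum_i\frac1{K_{ii}}\le2D.\tag{10}$$

This completes the proof. ∎

**Proof of Theorem 2.** The minimum of $f^\top(I-\gamma P)f$ subject to $f_i=1$ is $1/K_{ii}$, and it is attained at $f_j=\kappa_{ij}$. Inserting a minimizer for $\mathrm{cap}_r(i)$, which may be taken in $[0,1]^n$, gives

$$1/K_{ii}\le(\Delta+1)^r/H+\mathrm{cap}_r(i).$$

For a recurrent family, choose $r$ and then $H$ large, and apply Theorem 1.

Conversely, let $r\ge H$. Since $\kappa_{ij}\le\gamma^{\mathrm{dist}(i,j)}$, the vector with entries $(2\kappa_{ij}-1)^+$ is admissible for $\mathrm{cap}_r(i)$. The matrix $P$ is an average of orthogonal projections, so $I-P\preceq I-\gamma P$. Hence $\mathrm{cap}_r(i)\le4/(wK_{ii})$. By Theorem 1, $\frac1n\sum_i\mathrm{cap}_r(i)\lesssim B$ for all $r\ge H$, and scalability implies recurrence.

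Benjamini and Schramm [4] proved that every local limit of uniformly rooted finite connected planar graphs of bounded degree is almost surely recurrent. Suppose that planar networks $G_r$ had average $\mathrm{cap}_r$ at least $\delta>0$ for arbitrarily large $r$. Pass to a local limit along a subsequence. The function $\mathrm{cap}_r$ is bounded, local, and nonincreasing in $r$. Its expectation at the root of the limit is therefore at least $\delta$ for every $r$. The limit is then transient with positive probability, a contradiction. ∎

**Proof of Proposition 1.** The states, actions, $z$ and $Y$ form a Markov process with $|z_i|\le1/(1-\beta)$ and $|Y_i|\le1/(1-\alpha)$. Couple two copies from arbitrary initial conditions as in A.1, using the same schedule. Products of the $Q(k)$ are stochastic and independent of the coupling. Hence

$$E|z_i(k)-z_i'(k)|+E|Y_i(k)-Y_i'(k)|\le c\,(k+1)\max(\alpha,\beta,\rho)^k,$$

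where $c$ depends only on $\alpha$ and $\beta$. The autocovariances of $z_iY_i$ are thus summable, uniformly in the network. Since $K_{ii}\ge1$, the first claim follows.

For the second, let the rewards be independent fair signs, independent of the actions, and let $\psi_i=\pm1/2$. Then $m_i=0$, and the variables $2\psi_i(l)r_i(l+s)$, with $l\ge1$ and $s\ge0$, are orthonormal. The inner product of such a variable with $\sum_{k=1}^tz_i(k)Y_i(k)$ is

$$\tfrac12\beta^s\sum_{0\le u\le t-l-s}\gamma^u(P^u)_{ii}.$$

Bessel's inequality gives $\liminf_t tV_i(t)\ge1/(4(1-\beta^2))\ge H/8$. ∎

**The bound in Section 4.2.** Since $\kappa$ increases with $H$, we may take $H=n$. For $d=3$, the sum $\frac1n\sum_{y\ne0}6/\mu_y$ tends to Watson's integral $1.516\ldots$ [21]. As $w_0=1/72$, (4) gives $K_{ii}<20$ for large $n$. The equality in (9) reads $1/K_{ii}=1/n+\gamma(1-\kappa)/12$. Hence $1-\kappa\ge12(1/20-1/n)>1/2$ for large $n$. ∎

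### A.3 From Schedules to Partitions

We use a sampling device due to Broder [8] and Kleinberg and Tardos [11].

**Lemma 1.** *Let $f_1,\dots,f_n\ge0$ have positive finite integrals under a measure $\nu$. There is a random partition such that*

$$\Pr\{C(i)=C(j)\}=\frac{\int\min(f_i,f_j)\,d\nu}{\int\max(f_i,f_j)\,d\nu}.$$

**Proof.** Draw independent points from the union of the regions $\{(\omega,t):0<t<f_i(\omega)\}$, under the normalized product of $\nu$ and Lebesgue measure. Assign each $i$ to the first point in its region. Two components share a point exactly when the first point in the union of their regions lies in the intersection. ∎

We apply the lemma to killed walks, which also underlie Bowen's finitary random interlacements [7]. Draw a schedule, start a walk from counting measure on the components, and move it by $Q(1),Q(2),\dots$, killing it with probability $1/H$ before each step. Let $\nu$ be the resulting measure on finite paths. Let $L_i$ count the visits to $i$, including any visit at time zero.

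Given the schedule, each step preserves counting measure. By stationarity, the paths that are at $j$ at time $k$ and at $i$ at time $k+u$ have measure $\gamma^{k+u}E[Q(u)\cdots Q(1)]_{ij}$. Summing over pairs of times gives

$$\frac1H\int L_iL_j\,d\nu=(K+K^\top-I)_{ij}.\tag{11}$$

**Proof of Theorem 3.** Consider the basic schedule restricted to the clusters of $\Pi$. Row $i$ of $K$ is supported on $C(i)$, sums to $H$, and is largest at $i$. Hence $K_{ii}\ge H/|C(i)|$. By (9),

$$nD\le2\,\mathrm{cut}(\Pi)+\frac1{w_0H}\sum_{C\in\Pi}|C|^2.$$

Theorem 1 now gives the upper bound.

For the lower bound, take any memoryless schedule, and let $F_i=\{L_i>0\}$. Then $\nu(F_i)=\sum_j\kappa_{ij}=H/K_{ii}$. The strong Markov property at first visits, together with the symmetry of $K$, gives

$$\nu(F_i\setminus F_j)\le\nu(F_i)(1-\kappa_{ji}),$$

$$\nu(F_i\cap F_j)\le\nu(F_i)\kappa_{ji}+\nu(F_j)\kappa_{ij}=2\kappa_{ij}\,\nu(F_j).$$

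Apply Lemma 1 to the indicators of the sets $F_i$. We obtain

$$\Pr\{C(i)\ne C(j)\}\le(1-\kappa_{ij})+(1-\kappa_{ji}),\qquad E|C(i)|\le2\sum_j\kappa_{ij}=\frac{2H}{K_{ii}}.$$

Since $\sum_C|C|^2=\sum_i|C(i)|$, (10) gives

$$\Phi(H)\le D+\frac2n\sum_i\frac1{K_{ii}}\le5D\lesssim B.\qquad∎$$

**Proof of Theorem 4.** Theorem 3 shows that statement 1 implies statement 2, which implies statements 3 and 4. For the converses, we pass from slowly varying vectors to partitions, as is common in the theory of amenability (compare [9]).

Suppose that $B\le\delta$, with $\delta$ small. In case 3, put $S=K+K^\top-I$. In case 4, put $S=W$, which is nonzero by (8). In both cases $S_{ij}=\int\phi_i\phi_j$ for some nonnegative functions $\phi_i$. In case 3 this is (11). In case 4 it follows by taking a nonnegative combination of

$$P^{2t}=(P^t)^\top P^t\qquad\text{and}\qquad P^{2t+1}=E[(QP^t)^\top QP^t].$$

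Moreover, $\sum_jS_{ij}/S_{ii}\le M_0$, where $M_0$ does not depend on the network or the schedule. In case 3 we may take $M_0=2H$. In case 4, since $P_{ii}\ge1/2$, we may take

$$M_0=\frac{\sum_uh(1+u)\alpha^u}{\sum_uh(1+u)(\alpha/2)^u}.$$

We claim that, on every link,

$$\|\phi_i-\phi_j\|^2\le8(\varepsilon_i+\varepsilon_j)\max(S_{ii},S_{jj}).\tag{12}$$

If $\varepsilon_i+\varepsilon_j>1/2$, this holds because $S_{ij}\ge0$. Otherwise (8) applies, and it gives (12) directly in case 4. In case 3, where $W=\beta K$ and $K_{ii}\le S_{ii}$, it gives

$$\|\phi_i-\phi_j\|^2=2(K_{ii}-K_{ij})+2(K_{jj}-K_{ji})-2\le8(\varepsilon_i+\varepsilon_j)\max(S_{ii},S_{jj})-2.\tag{13}$$

Apply Lemma 1 with $f_i=\phi_i^2$. Since $\min(\phi_i^2,\phi_j^2)\le\phi_i\phi_j$, we have $E|C(i)|\le M_0$. By the Cauchy–Schwarz inequality and (12), a link is cut with probability at most

$$\frac{\|\phi_i-\phi_j\|\,\|\phi_i+\phi_j\|}{\max(S_{ii},S_{jj})}\le2\sqrt{8(\varepsilon_i+\varepsilon_j)}.$$

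By (8), the expected cut is $\lesssim\sqrt\delta\,n$. Now break every cluster larger than $M_0/\delta$ into singletons. By Markov's inequality, this adds at most $\Delta\delta n$ to the expected cut. As $\delta$ is arbitrary, the family is hyperfinite. ∎

**Proof of Theorem 5.** Let $\bar Y_C$ be the mean of $Y$ over a cluster $C$. Exchanges do not alter it. The computation in A.1 therefore gives, for $i\in C$,

$$\lim_{k\to\infty}\frac{|C|}HE[z_i(k)\bar Y_C(k)]=\sum_{s\ge0}\sum_{j\in C}\beta^sc_{ij}(s).$$

By (5), and by (7) with $\xi_{ij}=\mathbf 1\{j\notin C(i)\}$, the average distance of this limit from $g_i$ is $\lesssim\mathrm{cut}(\Pi)/n+1/H$.

Let $U(k)=(Y_j(k)-\bar Y_C(k))_{j\in C}$. A vector $u$ of mean zero on a connected graph with at most $M$ vertices satisfies $\|u\|^2\le M^2\sum_{\text{links }ab}(u_a-u_b)^2$. Averaging across $ab$ lowers $\|u\|^2$ by $(u_a-u_b)^2/2$. Hence

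$$E\|Q(k)U(k-1)\|^2\le\Big(1-\frac q{2M^2}\Big)E\|U(k-1)\|^2.$$

Each new reward vector adds a term of norm at most $\sqrt M$, so $(E\|U(k)\|^2)^{1/2}\le4M^{5/2}/q$. The scores are martingale differences, so $E|z_i(k)|^2\le1/(1-\beta^2)=H$. By the Cauchy–Schwarz inequality,

$$\frac{|C|}H\,\big|E[z_i(k)U_i(k)]\big|\le\frac{4M^{7/2}}{q\sqrt H}.$$

This bound also dominates $1/H$. ∎

### A.4 Proof of Theorem 6

**Memoryless schedules.** Boxes with sides of order $H^{1/(d+1)}$ show that $\Phi(H)\lesssim H^{-1/(d+1)}$. For the reverse bound, a set $C$ with $|C|\le n/2$ has $\gtrsim|C|^{1-1/d}$ boundary links [6]. A larger set has $|C|/H\ge1/2$. In either case, the cluster contributes $\gtrsim|C|H^{-1/(d+1)}$ to $n\Phi(H)$. Theorem 3 gives the first claim.

**A lower bound for all schedules.** Use $S$ and $\phi_i$ from case 3 of Theorem 4. On every link,

$$1/S_{ii}\le32(\varepsilon_i+\varepsilon_j).\tag{14}$$

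If $\varepsilon_i+\varepsilon_j\ge1/32$, this holds because $S_{ii}\ge1$. Otherwise, (12) and the triangle inequality give $S_{ii}\ge\frac14\max(S_{ii},S_{jj})$, while (13) gives $4(\varepsilon_i+\varepsilon_j)\max(S_{ii},S_{jj})\ge1$.

Let $\hat\phi_i=\phi_i/\|\phi_i\|$ and $\Gamma_{ij}=\langle\hat\phi_i,\hat\phi_j\rangle\ge0$. We have $\Gamma_{ij}\le\frac12S_{ij}(1/S_{ii}+1/S_{jj})$, and the rows of $S$ sum to $2H-1$. By (14),

$$\frac1n\sum_{i,j}\Gamma_{ij}\lesssim H\bar\varepsilon.\tag{15}$$

On the other hand, $\|\hat\phi_i-\hat\phi_j\|\le2\|\phi_i-\phi_j\|/\max(\|\phi_i\|,\|\phi_j\|)$. Thus (12) gives $\|\hat\phi_i-\hat\phi_j\|^2\le32(\varepsilon_i+\varepsilon_j)$ on links. Writing a displacement $y$ as a sum of unit steps, we obtain

$$\frac1n\sum_i\Gamma_{i,i+y}=1-\frac1{2n}\sum_i\|\hat\phi_i-\hat\phi_{i+y}\|^2\ge1-32|y|_1^2\,\bar\varepsilon.$$

The right side is at least $1/2$ for $\gtrsim\min(n,\bar\varepsilon^{-d/2})$ distinct displacements. Comparing with (15), and using $H\le n$, we get $\bar\varepsilon\gtrsim H^{-2/(d+2)}$. The lower bound follows from (8).

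**The moving partition.** Let $\ell=\lfloor H^{1/(d+2)}\rfloor$ and $\tau=\ell^{d+1}$, so that $\tau\ell\le H\lesssim\tau\ell$. We may assume that $\ell\ge4d$ and $N\ge2\ell$. Otherwise $H$ is bounded, and the bound $B\lesssim1$ obtained from zero gains suffices.

Divide each coordinate cycle into at least two arcs, with lengths in $[\ell,2\ell]$. Let $\Pi$ be the resulting partition into boxes. Stage $b$ consists of the epochs $b\tau+1,\dots,(b+1)\tau$. During stage $b$, run the basic schedule within the boxes of

$$\Pi+y+\sigma b\,(1,\dots,1),$$

and denote its mean matrix by $P_b$. Choose the offset $y$, the sign $\sigma=\pm1$, and the position of the time origin within a stage uniformly at random.

This mixture is stationary, but it need not be ergodic. To obtain an ergodic schedule, run each of the finitely many choices of $(y,\sigma)$ for $T$ full periods, and repeat cyclically with a uniform phase. As $T\to\infty$, its matrix $K$ tends to that of the mixture. The right side of (6) is continuous in $K$, uniformly in $A$, so it suffices to treat the mixture.

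The mixture is invariant under translations and time reversal. Hence $K$ is symmetric with constant diagonal, and it is positive semidefinite by (11). Let $e_i$ denote the $i$th unit vector. We will show that

$$K_{ii}\gtrsim\ell^2,\qquad v^\top Kv\lesssim1\quad\text{for }v=e_i-e_j,\ i\sim j.\tag{16}$$

Given (16), the triangle inequality for the seminorm defined by $K$ yields, for all $i$ and $j$,

$$0\le1-\kappa_{ij}=\frac{(e_i-e_j)^\top K(e_i-e_j)}{2K_{ii}}\lesssim\frac{\mathrm{dist}(i,j)^2}{\ell^2}.$$

Since $(A^s)_{ij}=0$ when $\mathrm{dist}(i,j)>s$, (6) then gives $B\lesssim\ell^{-2}$, as required.

**The first bound in (16).** Start the walk at a uniform component. Given the schedule, its position remains uniform while it survives. It can pass from one moving box to another only at a change of stage, each time with probability at most $d/\ell$.

Let $t=\lfloor\ell/(4d)\rfloor\tau\asymp H$. During the first $t$ steps, the walk changes box with probability at most $1/4$, and it is killed with probability at most $1/4$. If neither occurs, it makes at least $t$ visits to at most $(3\ell)^d$ components, so $\sum_iL_i^2\ge t^2/(3\ell)^d$. By (11),

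$$2K_{ii}-1\ge\frac{t^2}{2H(3\ell)^d}\gtrsim\ell^2.$$

**The second bound in (16).** Let $\zeta_b=\ell$ if the link $ij$ is cut in stage $b$, and $\zeta_b=1$ otherwise. The link is cut at most once in any $\ell$ consecutive stages. Hence

$$E[\zeta_0]\le2,\qquad\sum_{b\ge1}\gamma^{(b-1)\tau}\zeta_b\le\frac{2\ell}{1-\gamma^{\tau\ell}}\lesssim\ell.\tag{17}$$

Put $J_b=\sum_{u=0}^\tau P_b^uv$. We claim that $\|J_b\|_\infty\lesssim\zeta_b$. For $x$ in the box of $i$, let $f$ be the voltage of a unit current from $i$ to $x$ within that box, grounded at $x$, with conductance $w_0$ on each link. Then $(I-P_b)f=e_i-e_x$. Also $0\le f\le r/w_0$, where $r$ is the distance from $i$ to $x$ within the box [13]. By telescoping,

$$\Big\|\sum_{u=0}^\tau P_b^u(e_i-e_x)\Big\|_\infty=\|f-P_b^{\tau+1}f\|_\infty\le r/w_0.$$

If the link is not cut, the claim follows by taking $x=j$. If it is cut, averaging over $x$ in the box gives

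$$\Big\|\sum_{u=0}^\tau P_b^ue_i\Big\|_\infty\le\frac{\tau+1}{\ell^d}+\frac{2d\ell}{w_0}\lesssim\ell,$$

and likewise for $e_j$. This proves the claim.

The vector $J_b$ is supported on at most two boxes, so $\|J_b\|_2\lesssim\ell^{d/2}\zeta_b$. Since $0\preceq P_b\preceq I$, the same bound holds for $J_b'=\sum_{u=1}^\tau\gamma^uP_b^uv$.

Finally, split the series for $v^\top Kv$ according to the stage in which each product ends. Products that remain in stage $0$ contribute at most $E[v^\top J_0]$. Averaging the others over the position of the time origin gives

$$v^\top Kv\le E[v^\top J_0]+\frac1\tau E\sum_{b\ge1}\gamma^{(b-1)\tau}\,(J_b')^\top P_{b-1}^\tau\cdots P_1^\tau J_0'.$$

Each $P_b$ is a contraction. By (17), the right side is $\lesssim1+\ell^{d+1}/\tau=2$. ∎
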